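# Naive Bayes on Dependent Features: A Sharp Threshold for Random Logistic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive Bayes is often accurate when the features are far from independent. Garg and Roth sought to explain this by fixing the marginals and arguing that most joint distributions are close to a product. We instead fix the dependence and draw the task at random. Each class is obtained from a given distribution on $\{-1,1\}^d$ by a log-linear tilt toward a noisy sample of that distribution, with weights of size $\sigma\le1$.

We prove that naive Bayes, with exact marginals and a small constant probability floor, has vanishing expected error once $\sigma\gg d^{-1/4}$. The only assumption is that the given distributions put vanishing mass on every set of $e^{cd}$ points, for some $c>0$. The exponent is optimal: for $d^{-1/2}\ll\sigma\ll d^{-1/4}$ the error can tend to $1/2$ while the Bayes error vanishes. For tree augmented naive Bayes with a fixed tree of bounded degree, on distributions where no feature is nearly determined by the others, the worst-case threshold is $d^{-1/6}$ up to a logarithmic factor. Between the two thresholds, the better fitting model can be at chance while naive Bayes is almost perfect.

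## 1 Introduction

A probabilistic classifier fits a model $Q_y$ to the distribution $P_y$ of each class and predicts by the sign of

$$\Lambda(x)=\log\frac{Q_1(x)}{Q_0(x)} .$$

Naive Bayes takes $Q_y$ to be a product distribution. Tree augmented naive Bayes (TAN) lets each feature depend on one other [7]. Real data satisfy neither assumption, and yet both classifiers work well.

Several explanations are known. Domingos and Pazzani [3] observe that wrong probabilities can give right decisions, and Zhang [13] gives conditions under which dependencies cancel. Bickel and Levina [2] bound the loss for Gaussian classes with well conditioned covariance; with strong correlations the loss can be large [6]. Other results relate test error to training error [12], or bound how fast naive Bayes approaches its limiting error [11, 14]. These do not say why that error should be small.

Garg and Roth [8] address this last question by arguing that bad cases are rare. They bound a penalty term by the distance between the joint distribution and the product of its marginals. They then count data sets with given marginals and find that this distance is usually small. Kupervasser [10] also averages over the possible dependencies. Such averages say little about text or images, whose dependencies are strong and highly structured, and Garg and Roth themselves make no claim that practical distributions are typical in their sense.

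This paper proves that bad cases are rare without averaging over the dependence. The interactions among the features, of all orders, are given in advance, and the distance from a product may be linear in the number $d$ of features. Only the way in which a class favors individual features is random. It has strength $\sigma$ per feature (Definition 1).

In this model, with exact statistics and a probability floor, we show the following.

- For all base distributions, naive Bayes rarely errs on tasks where its expected score is large compared with $\sigma^{-2}$. The bound does not involve $d$ (Theorem 2).
- If the base distributions are spread over exponentially many points, the error of naive Bayes vanishes for $\sigma\gg d^{-1/4}$ (Theorem 3). The exponent cannot be improved (Theorem 4).
- Richer networks of bounded degree also succeed on such distributions, but they need a stronger signal in the worst case, even with unlimited data (Theorem 5 and Corollary 1).

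The random tilt is the one used in Eldan's stochastic localization [5], in the form given by El Alaoui and Montanari [4]. From [4] we also take the idea of estimating a function of the hidden sample from fresh observations (Lemma 2). That a little side information suppresses fluctuations is familiar from Bayesian inference; see Barbier [1].

The difficulty here is that the weights of the classifier depend on the tilt, so they may point along a direction of large variance. The covariance estimates of [4, 5], used with Chebyshev's inequality, call for an expected score much larger than $\sqrt d/\sigma$, which gives only $\sigma\gg d^{-1/6}$ for naive Bayes. The new step (Lemmas 3 and 4) removes the dimension by using the fact that the fitted model maximizes likelihood.

We do not claim that practical tasks are random. Our measure on tasks depends on the base distribution, and the results concern vanishing error, that is, the question of why these classifiers can fit the data at all.

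## 2 Preliminaries

The instance space is $\mathcal X=\{-1,1\}^d$ with $d\ge3$. The two classes are equally likely, and logarithms are natural.

**Definition 1 (Random task).** *Let $\mu_0,\mu_1$ be distributions on $\mathcal X$ and let $0<\sigma\le1$. For $y=0,1$ draw, all independently, $u_y\sim\mu_y$, a scale $t_y$ uniform on $[\sigma^2,2\sigma^2]$, and a standard Gaussian vector $\xi_y$. The random task of strength $\sigma$ has class distributions*

$$P_y(x)\propto\mu_y(x)\,e^{h_y\cdot x},\qquad h_y=t_yu_y+\sqrt{t_y}\,\xi_y .$$

Since $|x|^2=d$ on $\mathcal X$, Bayes' rule shows that $P_y$ is the conditional law of $u_y$ given $(t_y,h_y)$. Thus $u_y$ can serve as a test example from class $y$. The definition has two readings.

First, it is a smoothed analysis of the problem $(\mu_0,\mu_1)$. The tilt leaves all log-linear interactions of order two and higher unchanged, and $\mathbb EP_y=\mu_y$. The expected Kullback-Leibler distance $\mathbb E\,D(P_y\|\mu_y)$ is the mutual information of a Gaussian channel, so it is at most $\sigma^2d$.

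Second, when $\mu_0=\mu_1=\mu$ it describes a random labeling of unchanged data. Take $K$ classes with independent scales $t_j$ and weights $h_j\sim N(0,t_jI)$. Label $x\sim\mu$ by the logistic rule $\Pr(j\mid x)\propto e^{h_j\cdot x-t_jd/2}$. As $K\to\infty$ with $d$ fixed, the normalizer divided by $K$ tends to $1$ for every $x$. In this limit, Definition 1 is the task of separating the classes of two random examples.

**Definition 2 (Network classifier).** *A $(k,b)$-network is a directed acyclic graph on the features in which each family (a node with its parents) has at most $k$ members and each feature lies in at most $b$ families. Fix a floor $0<\beta\le1/8$. A model on the network is a distribution*

$$Q(x)=\prod_i\frac{1+x_i\,q_i(x_{\mathrm{pa}(i)})}{2},\qquad |q_i|\le1-2\beta .$$

*The fitted model $Q_y$ maximizes $E_{P_y}\log Q$. The network is* fixed *if it is given in advance and common to the two classes. It is* learned *if, for each class, the maximum is also taken over all $(k,b)$-networks.*

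On a fixed network, the fitted $q_i(z)$ is the conditional mean of $x_i$ given the parent values $z$, clipped to $[-1+2\beta,1-2\beta]$. Ties in the maximization are broken by a fixed rule. Naive Bayes is the case $k=b=1$, and TAN has $k=2$. We write

$$\mathrm{err}=\tfrac12\Pr[\Lambda(u_1)\le0]+\tfrac12\Pr[\Lambda(u_0)\ge0],\qquad G=E_{P_1}\Lambda .$$

Here $\mathrm{err}$ is the error averaged over tasks. By Markov's inequality, all but a $\sqrt{\mathrm{err}}$ fraction of the tasks have error at most $\sqrt{\mathrm{err}}$.

We call the expected score $G\ge0$ the *divergence*. It is the kind of quantity that appears as the exponent in the version of Stein's lemma in [8]. For naive Bayes with an inactive floor it equals $D(Q_1\|Q_0)$. By symmetry we analyze class 1 only, and drop the subscript from $u_1,t_1,\xi_1,h_1$.

**Definition 3 (Spread; noise).** *For $0<c<\log2$, let $\kappa_c$ be the largest mass that $\mu_0$ or $\mu_1$ gives to a set of at most $e^{cd}$ points. Let $\varepsilon_c\in(0,1/2)$ be the number with binary entropy $c$. A distribution of full support is $\nu$-noisy if each feature takes each value with probability at least $\nu$, given any values of the others.*

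A $\nu$-noisy distribution gives each point mass at most $e^{-\nu d}$. So if both base distributions are $\nu$-noisy, then $\kappa_{\nu/2}\le e^{-\nu d/2}$.

For a multilinear polynomial $f=\sum_Sw_S\prod_{i\in S}x_i$, put $\|f\|^2=\sum_{S\ne\emptyset}w_S^2$. This is its variance under the uniform distribution. Call $f$ *local* if it has degree at most $k$ and each variable occurs in at most $b2^k$ monomials. The score $\Lambda$ is local, for fixed and for learned networks.

Constants $C,C_0$ depend only on $k,b,\beta,c,\nu$, and $C$ may change from line to line. Limits are taken as $d\to\infty$ with these five parameters fixed.

## 3 Divergence and Entropy

We first show that the fitted models of the two classes differ when the data have enough entropy.

**Theorem 1.** *Let $\beta\le\varepsilon_c/16$ and $g_0=(\beta\varepsilon_c)^2\sigma^2d/3200$. For a fixed or learned network,*

$$\Pr[G<g_0]\le4\kappa_c+\frac{C}{\sigma^2d}.$$

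The proof uses a lemma that compares $G$ with the parameters. On a fixed network, let $q_i(z)$ and $a_i(z)$ be the parameters of $Q_1$ and $Q_0$. Let $p_i(z)=P_1(x_{\mathrm{pa}(i)}=z)$, and let $m_i(z)$ be the unclipped conditional mean under $P_1$.

**Lemma 1.** *On a fixed network,*

$$G\ge\tfrac18\sum_{i,z}p_i(z)\,(q_i(z)-a_i(z))^2. \tag{1}$$

*If all $p_i(z)\ge p_*>0$, then $\|\Lambda\|^2\le CG/p_*$. In particular, $\|\Lambda\|^2\le CG$ for naive Bayes. For any fixed or learned network, $\|\Lambda\|^2\le Cd$.*

*Proof.* Let $\ell_m(q)=\frac{1+m}2\log(1+q)+\frac{1-m}2\log(1-q)$. Omitting arguments,

$$G=\sum_{i,z}p_i(z)\,[\ell_m(q)-\ell_m(a)].$$

We have $\ell_m''\le-1/4$, and $q$ maximizes $\ell_m$ on an interval containing $a$. Each bracket is therefore at least $(q-a)^2/8$, which gives (1).

The $i$th term of $\Lambda$ is at most $\max_z|q_i(z)-a_i(z)|/(2\beta)$ in absolute value. Under the uniform distribution it is independent of all but $kb$ of the terms. Hence

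$$\|\Lambda\|^2\le C\sum_i\max_z(q_i(z)-a_i(z))^2,$$

and (1) gives the second claim. The same argument gives $\|\log Q_y\|^2\le Cd$ for each $y$, which implies the last. ∎

*Proof (Theorem 1).* Condition on class 0 and write $\varepsilon=\varepsilon_c$. Fitting class 1 on the network of $Q_0$ can only lower $G$, so we may assume that the network is fixed. Define

$$v_i(z)=\begin{cases}(h_i-ta_i(z))/\sqrt t,&|a_i(z)|\le1-4\beta,\\ -\sqrt t\,\operatorname{sign}a_i(z),&\text{otherwise,}\end{cases}$$

$$V(x)=\sum_iv_i(x_{\mathrm{pa}(i)})\,\big(x_i-a_i(x_{\mathrm{pa}(i)})\big).$$

We bound $E_{P_1}V=\sum_{i,z}p_i(z)v_i(z)(m_i(z)-a_i(z))$ from both sides.

In every term, $v(m-a)\le|v|\,|q-a|/\beta$. This is clear if $m=q$ or if $|q-a|\ge2\beta$. In the remaining case $|a|>1-4\beta$ and $m$ lies beyond $a$ on the same side of zero, so $v(m-a)\le0$.

Also $|v_i(z)|\le|\xi_i|+2\sqrt t$, and $|\xi|\le2\sqrt d$ except with probability $1/d$. On that event, Cauchy-Schwarz and (1) give

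$$E_{P_1}V\le5\beta^{-1}\sqrt{8dG}. \tag{2}$$

For the lower bound, let $n(x)$ count the indices with $x_i\ne\operatorname{sign}a_i(x_{\mathrm{pa}(i)})$, where $\operatorname{sign}0=1$. Put $e_i=u_i-a_i(u_{\mathrm{pa}(i)})$. A term of $V(u)$ of the first kind equals $\sqrt t\,e_i^2+\xi_ie_i$, and $e_i^2\ge1$ if $i$ is counted by $n(u)$. A term of the second kind is at least $\sqrt t$ if $i$ is counted, and at least $-4\beta\sqrt t$ otherwise. Thus

$$V(u)\ge\sqrt t\,(n(u)-4\beta d)+Z,$$

where $Z$ is the sum of $\xi_ie_i$ over terms of the first kind. It satisfies $\mathbb EZ^2\le4d$.

Since the network is acyclic, the set of counted indices determines $x$. So at most $e^{cd}$ points have $n(x)<\varepsilon d$. As $\mathbb EP_1=\mu_1$, these points have $P_1$-mass at most $1/4$ except with probability $4\kappa_c$. By Chebyshev's inequality, $|\mathbb E[Z\mid t,h]|\le\sigma\varepsilon d/4$ except with probability $C/(\sigma^2d)$. Outside these events,

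$$E_{P_1}V=\mathbb E[V(u)\mid t,h]\ge\sigma d\Big(\frac{3\varepsilon}4-4\beta\Big)-\frac{\sigma\varepsilon d}4\ge\frac{\sigma\varepsilon d}4 .$$

Together with (2), this gives $G\ge g_0$. ∎

## 4 Classification Error

If the features were independent, the naive Bayes score would have variance $O(G)$, and the error would be small whenever $G\gg1$. On a random task, arbitrary dependence raises this requirement by at most a factor $\sigma^{-2}$.

**Theorem 2.** *For naive Bayes, all $\mu_0,\mu_1$, and all $N>0$,*

$$\Pr\big[\Lambda(u)\le G/2\ \text{ and }\ G\ge N/\sigma^2\big]\le CN^{-1/4},$$

*where $C$ depends only on the floor $\beta$.*

The idea is to let the scale $t$ grow. Suppose the example scores well above the mean at some time. Further observations soon reveal this, and from then on the maximum likelihood fit must have a mean score about as high. Scores well above the mean are therefore short-lived. Since deviations from a mean balance out, scores well below the mean are rare too.

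We carry this out in three lemmas, valid for all fixed and learned networks. Condition on class 0. Let $B_t$ be a standard Brownian motion in $\mathbb R^d$ independent of $u$, put $H_t=tu+B_t$, and let $\mathcal F_t$ be the filtration of $H$. The law of $u$ given $\mathcal F_t$ is proportional to $\mu_1(x)e^{H_t\cdot x}$.

Let $Q^{(t)}$ be the model fitted to this law, and put

$$\Lambda_t=\log(Q^{(t)}/Q_0),\qquad G_t=\mathbb E[\Lambda_t(u)\mid\mathcal F_t].$$

At an independent uniform time in $I=[\sigma^2,2\sigma^2]$, the triple $(u,\Lambda_t,G_t)$ has the law of $(u,\Lambda,G)$. Because $Q^{(s)}$ maximizes the expected log-likelihood given $\mathcal F_s$,

$$\mathbb E[\Lambda_t(u)\mid\mathcal F_s]\le G_s\qquad\text{for }t\le s. \tag{3}$$

**Lemma 2.** *Let $t<s$ lie in $I$. Let $f$ be an $\mathcal F_t$-measurable local polynomial with $\|f\|\le W$. For $p\ge2$,*

$$\Big(\mathbb E\big|f(u)-\mathbb E[f(u)\mid\mathcal F_s]\big|^p\Big)^{1/p}\le CW\Big(\frac p{s-t}\Big)^{k/2}.$$

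*Proof.* Put $\tau=s-t\le1$ and $Y=(H_s-H_t)/\tau=u+\zeta/\sqrt\tau$. The vector $\zeta$ is standard Gaussian and independent of $(u,\mathcal F_t)$. By multilinearity,

$$f(Y)-f(u)=\sum_{J\ne\emptyset}\tau^{-|J|/2}\Big(\sum_{S\supseteq J}w_S\prod_{i\in S\setminus J}u_i\Big)\prod_{i\in J}\zeta_i .$$

Each inner sum has at most $b2^k$ nonzero terms, and each $S$ contains at most $2^k$ sets $J$. So the second moment of $f(Y)-f(u)$ given $(u,\mathcal F_t)$ is at most $b4^kW^2\tau^{-k}$.

For a polynomial of degree at most $k$ in Gaussian variables, the $L^p$ norm is at most $(p-1)^{k/2}$ times the $L^2$ norm [9, Chapter 5]. Hence $X=f(u)-f(Y)$ has $L^p$ norm at most $CW(p/\tau)^{k/2}$. Since $f(Y)$ is $\mathcal F_s$-measurable, the quantity in the lemma is $X-\mathbb E[X\mid\mathcal F_s]$, whose norm is at most twice as large. ∎

Let $\psi(y)=y\log(e+1/y)$, an increasing function of $y>0$.

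**Lemma 3.** *For all $L,\gamma,W>0$,*

$$\Pr\big[\|\Lambda\|\le W,\ G\le L,\ \Lambda(u)\ge L+\gamma\big]\le C\psi(y),\qquad y=\sigma^{-2}(W/\gamma)^{2/k}.$$

*Proof.* Let $U$ be the set of $t\in I$ at which $\|\Lambda_t\|\le W$, $G_t\le L$ and $\Lambda_t(u)\ge L+\gamma$. Write $|U|$ for its Lebesgue measure. The probability in question is $\mathbb E|U|/\sigma^2$.

If $t<s$ both lie in $U$, then by (3),

$$\Lambda_t(u)-\mathbb E[\Lambda_t(u)\mid\mathcal F_s]\ge L+\gamma-G_s\ge\gamma .$$

Put $p=2\log(e+1/y)$ and $\tau=Cpy\sigma^2$, with $C$ large enough. Apply Lemma 2 to $f=\Lambda_t\mathbf 1\{\|\Lambda_t\|\le W\}$. Markov's inequality gives $\Pr[t,s\in U]\le e^{-p}$ whenever $s-t\ge\tau$.

If the part of $U$ after a point $t$ has measure $\lambda$, then the part after $t+\tau$ has measure at least $(\lambda-\tau)_+$. Integrating over $t\in U$ gives

$$\tfrac12(|U|-\tau)_+^2\le\iint_{s-t\ge\tau}\mathbf 1\{t,s\in U\}\,ds\,dt .$$

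The right side has expectation at most $\sigma^4e^{-p}/2$. Therefore

$$\mathbb E|U|\le\tau+\sigma^2e^{-p/2}\le C\sigma^2\psi(y).\qquad∎$$

**Lemma 4.** *For $g,W>0$ let $\mathcal E$ be the event $\{g\le G<2g,\ \|\Lambda\|\le W\}$. Then*

$$\Pr[\mathcal E,\ \Lambda(u)\le G/2]\le\begin{cases}C\sqrt\theta,\quad\theta=\dfrac{W}{\sigma g},&k=1,\\[2ex] C\sqrt\theta\,\log d,\quad\theta=\dfrac{W\,d^{1/2-1/k}}{\sigma^2g},&k\ge2.\end{cases}$$

*Proof.* The event $\mathcal E$ is determined by the task, and $\Lambda(u)-G$ has mean zero given the task. Its positive and negative parts therefore have the same expectation on $\mathcal E$. By Markov's inequality, the probability in the lemma is at most

$$\frac2g\,\mathbb E\big[(\Lambda(u)-G)_+\mathbf 1_{\mathcal E}\big]=4\int_0^\infty\Pr[\mathcal E,\ \Lambda(u)-G\ge2rg]\,dr .$$

On the event in the integral, one of the levels $L=g+jrg$ with $1\le j\le\lceil1/r\rceil$ satisfies $G\le L\le G+rg$. For that level, $\Lambda(u)\ge L+rg$.

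Moreover, a local polynomial has at most $b2^kd$ nonconstant monomials. So on $\mathcal E$ the values of $\Lambda$ differ by at most $C_0\sqrt d\,W$, and the integrand vanishes for $r>R=C_0\sqrt d\,W/g$.

Bound the integrand by $1$ for $r<\sqrt\theta$, and by Lemma 3 otherwise. The probability is then at most

$$4\sqrt\theta+C\int_{\sqrt\theta\le r\le R}\Big(1+\frac1r\Big)\psi(y_r)\,dr,\qquad y_r=\sigma^{-2}\Big(\frac W{rg}\Big)^{2/k}. \tag{4}$$

Suppose $k=1$. We may assume $\theta\le1$. Then $y_r=(\theta/r)^2\le1$ on the range of integration, so $\psi(y_r)\le C(\theta/r)^{3/2}$. The integral in (4) is at most $C\theta^{3/4}$.

Suppose $k\ge2$. We may assume $\sqrt\theta\log d\le1$. For $r\le R$,

$$y_r=\frac\theta r\Big(\frac{rg}{W\sqrt d}\Big)^{1-2/k}\le\frac{C\theta}r,\qquad\frac r\theta\le\frac R\theta=C_0\sigma^2d^{1/k}\le C_0d .$$

Hence $\psi(y_r)\le C\theta(\log d)/r$. The integral in (4) is at most $C\theta(\log d)(\log d+\theta^{-1/2})$, which is at most $C\sqrt\theta\log d$. ∎

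*Proof (Theorem 2).* By Lemma 1, $G<2g$ implies $\|\Lambda\|\le C\sqrt g$. With this $W$, Lemma 4 gives the bound $C(\sigma^2g)^{-1/4}$. Sum it over $g=2^jN/\sigma^2$ for $j\ge0$. ∎

## 5 Density of Hard Tasks

We can now prove the main result.

**Theorem 3.** *Let $\beta\le\varepsilon_c/16$. For all $\mu_0,\mu_1$ and all $0<\sigma\le1$, naive Bayes satisfies*

$$\mathrm{err}\le4\kappa_c+C(\sigma^4d)^{-1/4}.$$

*In particular, $\mathrm{err}\to0$ if $\kappa_c\to0$ and $\sigma d^{1/4}\to\infty$.*

*Proof.* We may assume $\sigma^4d\ge1$. Theorem 1, and Theorem 2 with $N=\sigma^2g_0$, give

$$\Pr[\Lambda(u)\le g_0/2]\le4\kappa_c+C(\sigma^4d)^{-1/4}. \tag{5}$$

The same argument applies to class 0. ∎

The theorem does not work by making the features nearly independent. For example, let both base distributions be uniform on the strings whose second half repeats the first. Then $\kappa_c\to0$ for $c<\frac12\log2$, while each class typically stays at distance of order $d$ from the product of its marginals.

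Below the threshold, a single hidden bit can defeat the classifier. We prove this for networks of every order. For $d$ divisible by $k$, the *block network* splits the features into consecutive blocks of size $k$ and puts a complete acyclic graph on each. For $k=1$ it is naive Bayes.

**Theorem 4.** *Fix $k\ge1$, and suppose $\sigma^2d\to\infty$ and $\sigma^{2k+2}d\to0$. There are $\frac14$-noisy distributions $\mu_0=\mu_1$ for which the expected Bayes error tends to $0$, while the block network classifier has $\mathrm{err}\to1/2$. For $k=2$ the same holds for TAN on the path $1,2,\dots,d$.*

*Proof.* **The distribution.** Let $j$ be the least index in $\{1,\dots,k-1\}$ with $\sigma^{2j}d\le1$, or $j=k$ if there is none. Passing to subsequences, we may take $j$ constant. Since $\sigma\to0$, we have $\sigma^{2j+2}d\to0$ and $\sigma^{2j-2}d>1$. So we can choose $\alpha$ with

$$\sigma^{2-j}d^{-1/2}\ll\alpha^3\ll\min\{1,\ \sigma^{-3j}d^{-3/2}\}.$$

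Put $\eta=\sigma^j\alpha\sqrt d$. Then

$$\alpha\to0,\qquad\eta\to0,\qquad\eta\alpha^2\gg\sigma^2,\qquad\alpha\gg\sigma\gg d^{-1/2}. \tag{6}$$

Let $\chi_l(x)$ be the product of the first $j$ coordinates of block $l$, and set

$$\mu_y(x)=\frac12\sum_{s=\pm1}2^{-d}\prod_l\big(1+s\alpha\chi_l(x)\big).$$

This distribution is $\frac14$-noisy once $\alpha\le1/2$. Let $s_y$ be the hidden sign used to draw $u_y$.

**The Bayes error.** Given the signs, the blocks are independent, and $u_0\cdot u_1=o_P(d)$. Hence

$$(h_1-h_0)\cdot u_1=t_1d-t_0\,u_0\cdot u_1+O_P(\sigma\sqrt d)$$

is positive with probability tending to $1$. By symmetry, the rule $\operatorname{sign}((h_1-h_0)\cdot x)$ has vanishing error.

**The fitted model.** Consider either class, with weights $h$. Let $\pi_l$ be the product of $\tanh h_i$ over the first $j$ coordinates of block $l$. Put

$$\rho=\tanh\sum_l\operatorname{artanh}(\alpha\pi_l),$$

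and let $\rho_l$ be the same expression with block $l$ left out. Since $\max_i|h_i|\to0$ in probability and $\alpha\to0$, the floor is inactive with probability tending to $1$. The fit is then the product of the block marginals, which gives

$$\log(2^dQ(x))=\sum_i(h_ix_i-\log\cosh h_i)+\sum_l\log\frac{1+\alpha\rho_l\chi_l(x)}{1+\alpha\rho_l\pi_l}. \tag{7}$$

Given the sign and the scale $t$ of the class, the $\pi_l$ are independent and identically distributed. They have mean $O(\alpha\sigma^{2j})$, second moment $(1+o(1))t^j$, and third absolute moment $O(\sigma^{3j})$. So $\alpha\sum_l\pi_l$ has mean $O(\eta^2)$ and variance of order $\eta^2$, and $\rho=\alpha\sum_l\pi_l+o_P(\eta)$. By the Berry-Esseen theorem, $\rho/\eta$ is asymptotically centered normal with variance $(t/\sigma^2)^j/k$, uniformly in the sign and the scale.

**The score.** Evaluate (7) at $x=u_1$. For either class, the first sum is $O_P(\sigma^2d)$. Since $|\rho_l-\rho|\le2\alpha|\pi_l|$, the second sum equals

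$$\alpha\rho\sum_l\chi_l(u_1)+O_P\big(\alpha^2\sigma^jd+\alpha^2\eta^2d+\alpha\eta\sigma^jd\big).$$

By (6), all these $O_P$ terms are $o_P(\eta\alpha^2d)$, and $\sum_l\chi_l(u_1)=(1+o_P(1))\,s_1\alpha d/k$. Writing $\rho^{(y)}$ for the value of $\rho$ in class $y$, we obtain

$$\frac{k\,\Lambda(u_1)}{\eta\alpha^2d}=s_1\,\frac{\rho^{(1)}-\rho^{(0)}}\eta+o_P(1).$$

Given both signs and both scales, the right side is asymptotically centered normal, with variance bounded away from $0$ and $\infty$. Hence $\mathrm{err}\to1/2$.

**The path.** Let $k=2$. Then $j=2$, because $\sigma^2d\to\infty$. The path adds to (7) one term $\log\frac{P(x_i,x_{i+1})}{P(x_i)P(x_{i+1})}$ for each edge between two blocks, where $P$ is the class distribution.

Under $P$ the blocks are independent given the hidden sign. The conditional mean of $x_i$ is $\tanh h_i+O(\alpha|h_{i'}|)$, where $i'$ is the partner of $i$ in its block. So the added term is $O(\alpha^2|h_{i-1}h_{i+2}|)$. These terms sum to $O_P(\sigma^2d)$, which is again negligible. ∎

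## 6 Richer Networks and Finite Samples

Adding edges to a network can only bring the fitted models closer to the true distributions in Kullback-Leibler distance. In [8] this is the proposed reason for the gains of TAN. The next theorem shows that richer networks do succeed on random tasks when the signal is strong enough.

**Theorem 5.** *Let $k\ge2$. A $(k,b)$-network classifier has $\mathrm{err}\to0$ in each of the following cases.*

*(a) The network is fixed or learned, $\kappa_c\to0$, $\beta\le\varepsilon_c/16$, and $\sigma\ge d^{-1/(4k)}\log d$.*

*(b) The network is fixed, $\mu_0$ and $\mu_1$ are $\nu$-noisy, $\beta\le\varepsilon_{\nu/2}/16$, and $\sigma\ge d^{-1/(3k)}\log d$.*

*Proof.* In both cases Theorem 1 gives $G\ge g_0$ with probability tending to $1$. It remains to sum Lemma 4 over $g=2^jg_0$.

For (a), Lemma 1 allows $W=C\sqrt d$. The sum is geometric and is at most $C(\sigma^4d^{1/k})^{-1/2}\log d$, which tends to $0$.

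For (b), part (a) covers $\sigma\ge1/\log d$. For smaller $\sigma$, we have $\max_i|h_i|\le1$ with probability tending to $1$. Then $P_1$ is $\nu e^{-2}$-noisy, so every parent configuration has probability at least $(\nu e^{-2})^k$. Lemma 1 now allows $W=C\sqrt g$. The sum is at most $C(\sigma^3d^{1/k})^{-1/2}\log d$, which tends to $0$. ∎

For TAN, the exponents in Theorems 4 and 5(b) agree. Combining them with Theorem 3 gives the following comparison.

**Corollary 1.** *Consider $\frac14$-noisy base distributions, a floor $\beta\le\varepsilon_{1/8}/16$, and even $d$. TAN on any fixed tree of bounded degree has vanishing error for $\sigma\ge d^{-1/6}\log d$. For $d^{-1/4}\ll\sigma\ll d^{-1/6}$, naive Bayes has vanishing error on all these base distributions, whereas TAN on the path has error tending to $1/2$ on some of them.*

This reversal occurs with exact statistics, so overfitting plays no part in it. The extra parameters respond to a hidden variable that says almost nothing about the class, and the classifier counts that variable once for every block.

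Finally, the margin in (5) makes naive Bayes insensitive to estimation error.

**Corollary 2.** *Under the assumptions of Theorem 3, naive Bayes trained on $n$ independent examples from each class has expected error at most*

$$4\kappa_c+C(\sigma^4d)^{-1/4}+C(\sigma^4n)^{-1/2}.$$

*Proof.* Each of the $2d$ estimated parameters has expected absolute error at most $n^{-1/2}$. The score is $1/(2\beta)$-Lipschitz in each of them. So the expected largest change in the score is at most $d/(\beta\sqrt n)$. By Markov's inequality, the change exceeds $g_0/2$ with probability at most $C/(\sigma^2\sqrt n)$. Now apply (5). ∎

For constant $\sigma$, the number of examples needed therefore does not grow with $d$.

## 7 Conclusions

Naive Bayes does not need the data to be close to a product distribution. For any base distributions spread over exponentially many points, it fits almost every task of Definition 1 once $\sigma\gg d^{-1/4}$, and this exponent is optimal. On noisy distributions, TAN with a fixed tree of bounded degree has worst-case threshold $d^{-1/6}$, up to a logarithmic factor. The simpler classifier thus has the stronger guarantee even when data are unlimited.

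For $k\ge3$ we have not determined the threshold. On noisy distributions and fixed networks, our bounds place it between $d^{-1/(2k+2)}$ and $d^{-1/(3k)}\log d$. The proof also averages over the scale $t$, and we do not know whether Theorem 2 holds at each fixed scale.
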